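# luMMD: the exact MMD statistic in linear expected time, and lower bounds for all continuous characteristic kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum mean discrepancy (MMD) is a kernel statistic for comparing two samples. For $n$ univariate observations and the Laplacian kernel, Bodenham and Kawahara computed it exactly in $\mathcal{O}(n\log n)$ time and asked whether this can be improved. This paper answers their question for exact real arithmetic. If a number in $[1,n]$ may be rounded to an array index, the statistic can be computed in $\mathcal{O}(n)$ expected time on every input. Without rounding, $\log_2 n!-1$ comparisons are necessary, and changing the kernel is of little help. For every continuous characteristic kernel, a deterministic algorithm without rounding that takes $T$ steps, $S$ of which evaluate the exponential or other entire functions, has $T+S\log\log n=\Omega(n\log n)$. For the Laplacian kernel and for smooth kernels, this holds even when arbitrary smooth functions of two variables have unit cost.

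**Keywords** Two-sample testing · MMD · Computational complexity · Lower bounds

## 1 Introduction

The *maximum mean discrepancy* (Gretton et al. 2012) is a widely used statistic for deciding whether two samples share a distribution. It is normally used with a *characteristic* kernel, for which distinct distributions have nonzero discrepancy. The statistic is a sum over all pairs of the $n$ observations, so evaluating it from the definition takes quadratic time.

For univariate data and the Laplacian kernel, the `euMMD` algorithm of Bodenham and Kawahara (2023, Proposition 8) returns the exact value in $\mathcal{O}(n\log n)$ time and $\mathcal{O}(n)$ space. The same running time is known for related kernels (Hofmeyr 2021), and Zhong et al. (2026) give a quasi-linear method for the variance of the statistic. In fixed dimension $d$, the Laplacian kernel can be handled in $\mathcal{O}(n\log^{\max(1,d-1)}n)$ time (Langrené and Warin 2021; Choi et al. 2026). Bodenham and Kawahara close by asking whether $n\log n$ is necessary for real-valued data.

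In this paper we show that the answer depends on one instruction: rounding a real number to an array index, as in bucket sort. With this instruction we obtain an algorithm, `luMMD` (*l*inear *u*nivariate *MMD*), whose expected running time is linear on every input. It is always exact, and it keeps the worst-case time and space bounds of `euMMD`. Without the instruction, we prove that `euMMD` is optimal.

One might then hope that another kernel would allow a faster algorithm. Our most general result is a lower bound for *all* continuous characteristic kernels. Table 1 collects the results.

**Table 1** Cost of the exact univariate statistic. Here $T$ counts all steps and $S$ counts evaluations of special functions.

| Kernel | Rounding | Bound | Source |
|---|---|---|---|
| Laplacian | no | $\mathcal{O}(n\log n)$ | `euMMD` |
| Laplacian | yes | $\mathcal{O}(n)$ expected | Proposition 5 |
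| Laplacian | no | at least $\log_2 n!-1$ comparisons | Proposition 9 |
| any continuous characteristic | no | $T+S\log\log n=\Omega(n\log n)$ | Proposition 15 |

Earlier methods for sorting in $o(n\log n)$ time with unit-cost arithmetic include those of Kirkpatrick and Reisch (1984) for integers and Han (2020) for reals. They use integer operations on numbers of unbounded size, whereas we only round to $\{1,\dots,n\}$. Like them, our method produces very large intermediate values, and it is not intended for floating-point use.

The closest earlier lower bounds are algebraic. For samples of equal size, the biased MMD statistic vanishes exactly when the samples coincide, so the $\Omega(n\log n)$ bound of Ben-Or (1983) for set equality applies to it. However, that bound and those of Strassen (1973) and Baur and Strassen (1983) concern algorithms that cannot evaluate an exponential. Grigoriev and Vorobjov (1996) allow such functions, but their bound is $\Omega(\sqrt{\log N})$ for a polyhedron with $N$ faces, which is sublinear when $N=n^{\mathcal{O}(n)}$. We know of no earlier superlinear bound for the MMD that allows exponentials.

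Our proofs use analytic continuation, following Shamos and Yuval (1976), and a dimension count in the manner of Shoup and Smolensky (1997). The latter count products of matrix entries, and their bound weakens as the depth of the computation grows. We count products of minors of the Hessian, which removes the dependence on depth.

Section 2 fixes the notation and the model. The algorithm is in Sect. 3 and the lower bounds are in Sect. 4, while Sect. 5 treats multivariate data. Logarithms are to base 2.

## 2 Background

Let $\mathbf{x}$ and $\mathbf{y}$ be real samples of sizes $n_1\ge n_2\ge2$. Put $n=n_1+n_2$, and let $\mathbf{z}=(z_1,\dots,z_n)$ list $\mathbf{x}$ followed by $\mathbf{y}$. For a symmetric kernel $k$, the unbiased statistic is

$$
\mathrm{MMD}^2(\mathbf{z})=\sum_{i<j}c_{ij}\,k(z_i,z_j). \tag{1}
$$

The coefficient $c_{ij}=c_{ji}$ equals

$$
c_{xx}=\frac{2}{n_1(n_1-1)},\qquad c_{yy}=\frac{2}{n_2(n_2-1)}\qquad\text{or}\qquad c_{xy}=-\frac{2}{n_1n_2},
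$$

according as the pair lies in $\mathbf{x}$, lies in $\mathbf{y}$, or is mixed. The Laplacian kernel is $k(u,v)=\exp(-\beta|u-v|)$ with $\beta>0$, and it is characteristic.

We need only one consequence of being characteristic. For distinct points $a_1,\dots,a_r$ and any nonzero $\gamma\in\mathbb{R}^r$ with $\sum_i\gamma_i=0$,

$$
\sum_{i,j}\gamma_i\gamma_j\,k(a_i,a_j)\neq0. \tag{2}
$$

Indeed, $\gamma$ is a multiple of the difference of two distinct probability vectors. The sum is therefore a positive multiple of their squared population MMD.

### 2.1 The model of computation

An algorithm has real registers, integer registers of $\mathcal{O}(\log n)$ bits, and arrays indexed by integers. In one step it may load a constant, convert an integer to a real, make a comparison, perform one of $+,-,\times,\div$ exactly, or evaluate a *special function* of one or two real arguments. A randomised algorithm may also draw a uniform random integer from a range of polynomial size.

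Unless stated otherwise, special functions are restrictions of entire functions, such as $\exp$, $\sin$ or $\operatorname{erf}$. Our algorithm, like `euMMD`, uses only $\exp$. Some lower bounds allow *smooth* special functions, meaning arbitrary $C^2$ functions on open subsets of $\mathbb{R}$ or $\mathbb{R}^2$. These include logarithms and roots.

*Rounding* is an additional instruction. It takes a real number in $[1,n]$ and stores a nearest integer in an integer register.

Without rounding, the data affect the sequence of operations only through comparisons. For fixed $n_1,n_2$, a deterministic algorithm making at most $C$ comparisons therefore unfolds into a tree with at most $2^C$ leaves. Each leaf has a measurable set of inputs that reach it, and a *straight-line program* (one without branches) giving the output on those inputs. We discard leaves that are never reached.

### 2.2 Two results from algebraic geometry

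The following published results are used in Lemma 10.

**Degree bound** (Strassen 1973; Bürgisser et al. 1997, Chap. 8). Suppose a rational map on $\mathbb{C}^r$ is computed with $t$ multiplications and divisions, and any number of additions and subtractions. Then the Zariski closure of its graph is an irreducible variety of dimension $r$ and degree at most $2^t$.

**Hilbert function bound** (Chardin 1989). On an irreducible complex affine variety $V$ of dimension $r$, the restrictions of polynomials of degree at most $\Delta$ form a space of dimension at most $\deg(V)\binom{\Delta+r}{r}$.

## 3 Proposed algorithm: `luMMD`

Sorting is the only superlinear step of `euMMD`, so it is the step we replace. A vector with one nonzero entry reveals the position of that entry through a ratio of two sums, a familiar device in sparse recovery. Exponentiation lets us apply it to any well-separated values.

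**Lemma 1** *Suppose $|u_i-u_j|\ge1$ for all distinct $i,j\le n$, and let $w_j=\exp(nu_j)$. If $i$ indexes the largest $u_j$ in a nonempty set $E\subseteq\{1,\dots,n\}$, then*

$$
\left|\frac{\sum_{j\in E}j\,w_j}{\sum_{j\in E}w_j}-i\right|<\frac12 .
$$

*Proof* The left side is at most $\sum_{j\in E\setminus\{i\}}|j-i|\,w_j/w_i\le(n-1)^2e^{-n}<\frac12$. □

Arbitrary data can be separated by a perturbation that nearly preserves their order.

**Lemma 2** *Let $\delta>0$, let $\xi_1,\dots,\xi_n$ be independent and uniform on $\{1,\dots,n^3\}$, and put $u_i=n^3z_i/\delta+\xi_i$. Then $z_i-z_j\ge\delta$ implies $u_i>u_j$. With probability at least $1-1/n$, we have $|u_i-u_j|\ge1$ for all $i\ne j$.*

*Proof* The first claim holds because $|\xi_i-\xi_j|<n^3$. Given $\xi_j$, at most two values of $\xi_i$ make $|u_i-u_j|<1$. The failure probability is thus at most $\binom n2\cdot 2/n^3\le1/n$. □

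It remains to choose $\delta$ so that few pairs can be misordered. We find it by sampling, as in the closest-pair algorithm of Rabin (1976).

**Lemma 3** *Draw $n$ pairs independently and uniformly from $\{1,\dots,n\}^2$. Let $\delta$ be the least nonzero value of $|z_i-z_j|$ among them, or $1$ if there is none. Let $X$ count all pairs $(i,j)\in\{1,\dots,n\}^2$ with $0<|z_i-z_j|<\delta$. Then $\mathbb{E}X\le n$.*

*Proof* List the pairs with $z_i\ne z_j$ in increasing order of $|z_i-z_j|$. If $X\ge t$, none of the first $t$ pairs was drawn. Hence $\Pr(X\ge t)\le(1-t/n^2)^n\le e^{-t/n}$ for $1\le t\le n^2$. Summing over $t$ gives the bound. □

**Algorithm 1** `ExpSort`: sorting by exponential weights

```
Input: z = [z_1, ..., z_n]
1: Choose δ as in Lemma 3, then u_1, ..., u_n as in Lemma 2
2: Set w_i = exp(n·u_i) for every i
3: s0 = Σ w_i;  s1 = Σ i·w_i
4: for t = n down to 1 do
5:     i = round(s1/s0)
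6:     if i is marked then return MergeSort(z)
7:     mark i;  π(t) = i;  s0 = s0 − w_i;  s1 = s1 − i·w_i
8: end for
9: Apply insertion sort to [z_π(1), ..., z_π(n)];
   if it exceeds n log n swaps, return MergeSort(z)
Output: the sorted array, with the original indices
```

Together the three lemmas give

**Corollary 4** *`ExpSort` sorts every $\mathbf{z}\in\mathbb{R}^n$ in $\mathcal{O}(n)$ expected time, $\mathcal{O}(n\log n)$ worst-case time and $\mathcal{O}(n)$ space.*

*Proof* At line 5, `s0` and `s1` are the sums over the unmarked indices, of which there is at least one. Their ratio therefore lies in $[1,n]$. Lines 6 and 9 ensure a sorted output and the worst-case bound, and only a constant number of arrays is used.

Suppose the $u_i$ are separated as in Lemma 2. By Lemma 1, the loop then finds the permutation that sorts them. Any pair of data values left strictly out of order satisfies $0<|z_i-z_j|<\delta$, so insertion sort needs at most $X$ swaps. Line 9 costs $\mathcal{O}(n+X)$, since its fallback occurs only if $X>n\log n$.

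Separation fails with probability at most $1/n$. By Lemma 3 the expected time is $\mathcal{O}(n+\mathbb{E}X+\log n)=\mathcal{O}(n)$. □

This yields our upper bound.

**Proposition 5** *With rounding, the exact statistic in Eq. (1) for the Laplacian kernel can be computed, for every input, in $\mathcal{O}(n)$ expected time, $\mathcal{O}(n\log n)$ worst-case time and $\mathcal{O}(n)$ space.*

*Proof* The algorithm `luMMD` sorts $\mathbf{z}$ with `ExpSort`, and extracts the sorted $\mathbf{x}$ and $\mathbf{y}$ as subsequences. It then uses the recursion of Bodenham and Kawahara (2023, Proposition 5). For a sorted array $\mathbf{a}$, the sums $R_i=\sum_{j<i}k(a_i,a_j)$ satisfy

$$
R_1=0,\qquad R_i=(R_{i-1}+1)\exp\{-\beta(a_i-a_{i-1})\}.
$$

Thus $Q(\mathbf{a})=\sum_iR_i$ takes linear time, and

$$
\mathrm{MMD}^2=c_{xx}Q(\mathbf{x})+c_{yy}Q(\mathbf{y})+c_{xy}\{Q(\mathbf{z})-Q(\mathbf{x})-Q(\mathbf{y})\}. \qquad\square
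$$

*Remark 6* Suppose a positive lower bound $\delta$ on the nonzero gaps is known, as it is for data recorded to a fixed number of decimal places. Taking $\xi_i=i$ then separates the $u_i$ and preserves their order. The algorithm becomes deterministic and linear in the worst case, whatever the range of the data.

*Remark 7* Both `euMMD` and `luMMD` are exact only in exact arithmetic. However, the subtractions in line 7 would cause severe cancellation at fixed precision, so `euMMD` remains the practical choice.

### 3.1 The kernel parameter and *p*-values

The median heuristic requires at most two order statistics of the matrix of differences $z_i-z_j$. On sorted data these can be selected in $\mathcal{O}(n)$ time (Mirzaian and Arjomandi 1985). Each permuted statistic also takes $\mathcal{O}(n)$ time once the pooled sample is sorted (Bodenham and Kawahara 2023, Sect. 3.2). The whole test with $L\ge1$ permutations therefore takes $\mathcal{O}(Ln)$ expected time, in place of $\mathcal{O}(n\log n+Ln)$.

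## 4 Lower bounds without rounding

Throughout this section, algorithms do not use rounding.

### 4.1 The Laplacian kernel

A *formula* is a straight-line program, with entire special functions, that is defined at some real point. Here "defined" means that no division by zero occurs.

**Lemma 8** *A formula in $N$ variables is defined and analytic on an open subset of $\mathbb{R}^N$ of full measure. Two formulas that agree on a set of positive measure agree wherever both are defined.*

*Proof* By induction over its steps, a formula is holomorphic on a connected open subset of $\mathbb{C}^N$. Only a division changes the domain. It removes the zero set of a holomorphic function that is not identically zero, and this preserves connectedness.

Suppose a holomorphic function on such a domain vanishes on a real set of positive measure. Then it vanishes on a real ball, because a nonzero real-analytic function on a ball has a null zero set. Its Taylor series vanishes there, so it is identically zero. Apply this to each denominator for the first claim, and to the difference of the formulas for the second. □

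Write $G\equiv G'$ when two formulas agree almost everywhere. Sums, products and partial derivatives of formulas are again formulas.

**Proposition 9** *Consider an algorithm, possibly randomised, that makes at most $C$ comparisons. If on every input it returns the exact statistic for the Laplacian kernel with probability at least $1/2$, then $C\ge\log n!-1$.*

*Proof* Up to a null set, the cube $(0,1)^n$ splits into $n!$ regions of equal volume, one for each ordering of the coordinates. On the region of the ordering $\pi$, the statistic equals

$$
F_\pi(\mathbf{z})=\sum_{i<j}c_{ij}\exp\{-\beta s_{ij}(z_i-z_j)\},
$$

where the signs $s_{ij}=\pm1$ encode $\pi$. The derivative

$$
\partial_i\partial_jF_\pi=-\beta^2c_{ij}\exp\{-\beta s_{ij}(z_i-z_j)\}
$$

determines $s_{ij}$, so no two of the $F_\pi$ are equivalent.

Fix the random choices. By Lemma 8, each leaf is correct on a set of positive measure in at most one region. The algorithm is therefore correct on a fraction at most $2^C/n!$ of the cube. Averaging over the random choices gives $1/2\le 2^C/n!$. □

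By Markov's inequality, an always-correct algorithm also needs $\Omega(n\log n)$ expected comparisons on some input. Thus rounding is necessary in Proposition 5, and `euMMD` is optimal without it.

### 4.2 Symmetric functions

For a kernel such as $1/(1+(u-v)^2)$, one formula is valid for all orderings and no comparisons are needed. We must then bound the arithmetic itself. Permuting the data permutes the columns of a block of the Hessian, and we show that a short program cannot produce all the resulting matrices.

**Lemma 10** *There is an absolute constant $c_0$ with the following property. Let $G$ be computed from $n$ inputs by a straight-line program of at most $T$ steps, at most $S$ of which evaluate smooth special functions. Then the products of $q$ minors of the Hessian of $G$, as functions on the domain of the program, span a space of dimension at most*

$$
2^{c_0T}\binom{2q(n+T)+r}{r},\qquad r=n+6S.
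$$

*Proof* List the values in the program as $w_1,\dots,w_N$, where $N\le n+T$ and the first $n$ are the inputs. Let $w_o$ be the output. For $t>n$, the value $w_t$ is a function $g_t$ of at most two earlier values.

Let $A$ be the strictly lower triangular $N\times N$ matrix whose first $n$ rows are zero and whose other entries are $A_{ts}=\partial g_t/\partial w_s$. Put $J=(I-A)^{-1}$. The chain rule gives $\partial_iw_t=J_{ti}$ and, for $t>n$,

$$
\partial_i\partial_jw_t=\sum_sA_{ts}\,\partial_i\partial_jw_s+\sum_{s,s'}\frac{\partial^2g_t}{\partial w_s\partial w_{s'}}J_{si}J_{s'j}.
$$

Solving this triangular system gives the usual Hessian identity of automatic differentiation,

$$
\partial_i\partial_jG=(J^{\mathsf T}BJ)_{ij},\qquad B_{ss'}=\sum_{t>n}J_{ot}\frac{\partial^2g_t}{\partial w_s\partial w_{s'}}.
$$

Now consider

$$
W=\begin{pmatrix}I-A&0\\-B&(I-A)^{\mathsf T}\end{pmatrix},\qquad
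W^{-1}=\begin{pmatrix}J&0\\J^{\mathsf T}BJ&J^{\mathsf T}\end{pmatrix}.
$$

The Hessian is a submatrix of $W^{-1}$, and $\det W=1$. By Jacobi's complementary minor identity, every minor of the Hessian is, up to sign, a minor of $W$. A product of $q$ minors is therefore a polynomial of degree at most $2qN$ in the entries of $A$ and $B$.

Next, take as parameters the $n$ inputs and, for each special function call, its value and its first and second partial derivatives. Each call contributes at most six numbers, so there are at most $r$ parameters.

From these parameters, $\mathcal{O}(T)$ arithmetic operations give all the $w_t$ and all first and second derivatives of the $g_t$. The only divisors needed are those already used by the program. The matrix $A$ has at most $2T$ possibly nonzero entries, so the backward recursion

$$
J_{os}=\mathbf{1}\{s=o\}+\sum_{t>s}J_{ot}A_{ts}
$$

takes at most $2T$ multiplications. At most $4T$ more give $B$.

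Hence $(A,B)$ is the value of a fixed rational map of the parameters, computed with at most $c_0T$ multiplications and divisions. Let $V$ be the closure of its graph, with the parameters regarded as free complex variables. By the degree bound, $V$ is irreducible, of dimension at most $r$ and degree at most $2^{c_0T}$.

Every input in the domain of the program gives a point of $V$, and the products of minors are polynomials of degree at most $2q(n+T)$ in that point. The Hilbert function bound completes the proof. □

Let $2m\le n$. For a permutation $\sigma$ of $\{1,\dots,m\}$, define $\mathbf{z}^\sigma$ by $z^\sigma_{m+j}=z_{m+\sigma(j)}$ for $j\le m$, leaving the other coordinates unchanged. For a $C^2$ function $F$, put

$$
M_F(\mathbf{z})=\big[\partial_i\partial_{m+j}F(\mathbf{z})\big]_{i,j=1}^m .
$$

**Proposition 11** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $n/5\le m\le n/2$. Let $F$ be $C^2$ on an open set $\mathcal{D}\subseteq\mathbb{R}^n$, with $F$ and $\mathcal{D}$ invariant under every map $\mathbf{z}\mapsto\mathbf{z}^\sigma$, and with $M_F$ nonsingular at some point.*

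*Suppose a deterministic algorithm computes $F$ almost everywhere on $\mathcal{D}$ in at most $T$ steps, at most $S$ of which evaluate smooth special functions. Then*

$$
T+S\log\log n\ \ge\ c\,n\log n. \tag{3}
$$

*Proof* The points where a $C^1$ function vanishes but its gradient does not form a hypersurface, and hence a null set. Apply this to the difference between $F$ and the program at a leaf, and then to the first derivatives of that difference. It follows that, for almost every $\mathbf{z}\in\mathcal{D}$, the Hessian of $F$ equals that of the program at the leaf reached by $\mathbf{z}$.

The matrix $M_F$ is nonsingular on a nonempty open set. We can therefore fix $\mathbf{z}$ so that $H=M_F(\mathbf{z})$ is nonsingular and the Hessians agree at all $m!$ points $\mathbf{z}^\sigma$. Differentiating the invariance of $F$ gives

$$
M_F(\mathbf{z}^\sigma)=H\,\Pi_\sigma,
$$

where $\Pi_\sigma$ is the permutation matrix with ones in positions $(\sigma(j),j)$.

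Some leaf is reached by $\mathbf{z}^\sigma$ for all $\sigma$ in a set $\Sigma$ of size at least $m!/2^T$. Let $G$ be its program. Put $q=\lceil\log m\rceil$, and let $E_b$ contain those $j\le m$ for which the $b$th binary digit of $j-1$ is $1$. For $\sigma\in\Sigma$ define

$$
f_\sigma=\prod_{b=1}^q\det\,(H^{-1}M_G)[\sigma(E_b),E_b],
$$

where the brackets select rows and columns. Since $H$ is a fixed matrix, the Cauchy–Binet formula places $f_\sigma$ in the space of Lemma 10.

For $\tau\in\Sigma$ we have $H^{-1}M_G(\mathbf{z}^\tau)=\Pi_\tau$. So $f_\sigma(\mathbf{z}^\tau)\ne0$ exactly when $\tau(E_b)=\sigma(E_b)$ for every $b$. This says that $\sigma^{-1}\tau$ preserves every binary digit, that is, $\sigma=\tau$. The $f_\sigma$ are therefore linearly independent, and Lemma 10 gives

$$
\log m!\le(c_0+1)T+r\log\left(3+\frac{6q(n+T)}{r}\right),\qquad r=n+6S.
$$

If $T\ge n\log n$, Eq. (3) holds for any $c\le1$. Otherwise the last logarithm is $\mathcal{O}(\log\log n)$, because $r\ge n$. For large $n$ we also have $\log m!\ge\frac16n\log n$, so

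$$
\tfrac16\,n\log n\le(c_0+1)T+\mathcal{O}\big((n+S)\log\log n\big).
$$

Since $n\log\log n=o(n\log n)$, Eq. (3) follows. □

### 4.3 All continuous characteristic kernels

Two short lemmas connect Eq. (2) with the nonsingularity required in Proposition 11.

**Lemma 12** *Let $k$ be continuous and satisfy Eq. (2), and let $\mathcal{C}\subseteq\mathbb{R}$ be nonempty with no isolated points. For every $r$ there are $2r$ distinct points $u_1,\dots,u_r,v_1,\dots,v_r\in\mathcal{C}$ with $\det[k(u_i,v_j)]\ne0$.*

*Proof* Take the kernel matrix of $r+1$ distinct points of $\mathcal{C}$. A null space of dimension two or more would contain a nonzero vector with sum zero, contradicting Eq. (2). Some minor of order $r$ is therefore nonzero. By continuity, its points can be moved slightly within $\mathcal{C}$ to make them all distinct. □

**Lemma 13** *Let $\phi$ be $C^2$ on an open rectangle $U\times U'$, and put $h=\partial_1\partial_2\phi$. If all determinants $\det[h(u_i,v_j)]$ of order $m$ vanish there, then so do all determinants $\det[\phi(u_i,v_j)]$ of order $m+2$.*

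*Proof* Fix $(a,b)\in U\times U'$ and let

$$
\psi(u,v)=\int_a^u\!\!\int_b^v h(s,t)\,dt\,ds=\phi(u,v)-\phi(u,b)-\phi(a,v)+\phi(a,b).
$$

By multilinearity in rows and columns, each determinant $\det[\psi(u_i,v_j)]$ of order $m$ is an integral of determinants of $h$, and so vanishes. Every matrix $[\psi(u_i,v_j)]$ thus has rank at most $m-1$. It differs from $[\phi(u_i,v_j)]$ by a matrix of rank at most two. □

From now on take $m=\lfloor n_1/2\rfloor$, so that $n/5\le m\le n/2$ when $n\ge10$. The first $2m$ observations all belong to $\mathbf{x}$. Hence $F=\mathrm{MMD}^2$ has the required invariance, and wherever the terms of Eq. (1) are $C^2$,

$$
M_F(\mathbf{z})=c_{xx}\big[\partial_1\partial_2k(z_i,z_{m+j})\big]_{i,j=1}^m. \tag{4}
$$

**Corollary 14** *Let $k$ be the Laplacian kernel, or a characteristic kernel that is $C^2$ on $U\times U$ for some open interval $U$. For large $n$, every deterministic exact algorithm for $\mathrm{MMD}^2$ satisfies Eq. (3), even with arbitrary smooth special functions.*

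*Proof* For the Laplacian kernel, let $\mathcal{D}$ be the set of inputs with distinct coordinates. There $\partial_1\partial_2k=-\beta^2k$, so Lemma 12 makes the matrix in Eq. (4) nonsingular at some point. In the other case take $\mathcal{D}=U^n$, and obtain nonsingularity from Lemmas 12 and 13 on $U$. Proposition 11 applies in both cases. □

With entire special functions, no differentiability assumption on the kernel is needed. This is our main lower bound.

**Proposition 15** *There are absolute constants $c>0$ and $n_0$ such that the following holds for every continuous characteristic kernel on $\mathbb{R}$ and all sample sizes with $n\ge n_0$. If a deterministic algorithm without rounding computes $\mathrm{MMD}^2$ exactly on all inputs in at most $T$ steps, at most $S$ of which evaluate entire special functions, then*

$$
T+S\log\log n\ \ge\ c\,n\log n .
$$

*In particular, $T=\Omega(n\log n/\log\log n)$ always, and $T=\Omega(n\log n)$ whenever $S=o(n\log n/\log\log n)$.*

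*Proof* Replace $k(u,v)$ by $k(u,v)-k(u,0)-k(0,v)+k(0,0)$. This changes neither Eq. (1) nor Eq. (2), and it gives

$$
\mathrm{MMD}^2(u,v,0,\dots,0)=c_{xx}k(u,v).
$$

The leaves of the algorithm thus supply finitely many formulas $\phi_1,\dots,\phi_\ell$ in two variables such that, at each point, one of them is defined and equals $k$.

Let $O_t$ be the interior of the set where $\phi_t$ is defined and equals $k$. All the $\phi_t$ are defined on a common dense open set, and the relatively closed sets $\{\phi_t=k\}$ cover it. Hence $\bigcup_tO_t$ is dense in $\mathbb{R}^2$.

*One formula on a Cantor set.* We use the standard construction behind the partition theorem of Galvin (1968). There are an index $t$ and an interval $U$ such that every subinterval of $U$ contains points $u<v$ with $(u,v)\in O_t$. Otherwise we could pass to nested subintervals avoiding $O_1,\dots,O_\ell$ in turn, contradicting density. Write $\phi=\phi_t$ and $O=O_t$.

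Since $O$ is open, every subinterval of $U$ contains disjoint nondegenerate closed intervals $U_0<U_1$, each at most half as long, with $U_0\times U_1\subset O$. Iterating gives a Cantor set $\mathcal{C}$ such that

$$
(u,v)\in O\quad\text{for all }u<v\text{ in }\mathcal{C}. \tag{5}
$$

Fix $a_1<\dots<a_n$ in $\mathcal{C}$. Let $\pi$ be a permutation of $\{1,\dots,n\}$ that fixes every index above $n_1$. By Eq. (5), in a neighbourhood of $(a_{\pi(1)},\dots,a_{\pi(n)})$ the statistic equals

$$
F_\pi(\mathbf{z})=\sum_{\pi(i)<\pi(j)}c_{ij}\,\phi(z_i,z_j).
$$

Some leaf receives a subset of this neighbourhood of positive measure. By Lemma 8, its formula is equivalent to $F_\pi$. We distinguish two cases, according to $D(u,v)=\phi(u,v)-\phi(v,u)$.

*Case 1: $D\not\equiv0$.* Suppose $F_\pi\equiv F_\tau$ for some $\pi\ne\tau$. Then

$$
\sum_{(i,j)\in E}D(z_i,z_j)\equiv0,\qquad E=\{(i,j):\pi(i)<\pi(j),\ \tau(i)>\tau(j)\}\ne\emptyset .
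$$

Among the indices occurring in $E$, take the $i$ with least $\pi(i)$. It occurs only as a first entry. Differentiating in $z_i$ gives $\sum_{j:(i,j)\in E}\partial_1D(z_i,z_j)\equiv0$. Setting these $z_j$ equal to one another shows that $\partial_1D\equiv0$.

Since $D$ is antisymmetric, also $\partial_2D\equiv0$. By Lemma 8, $D$ is equivalent to a constant, and antisymmetry makes that constant zero. This is a contradiction.

So the $F_\pi$ are pairwise inequivalent and the tree has at least $n_1!$ leaves. Therefore $T\ge\log n_1!=\Omega(n\log n)$.

*Case 2: $D\equiv0$.* Let $\mathcal{D}$ be the open set on which $\phi(z_i,z_j)$ is defined for all $i\ne j$, and put $F=\sum_{i<j}c_{ij}\phi(z_i,z_j)$. Both are invariant under the maps $\mathbf{z}\mapsto\mathbf{z}^\sigma$. The program of a single leaf computes $F$ almost everywhere, and Eq. (4) holds with $\phi$ in place of $k$. By Proposition 11, it suffices to show that $M_F$ is nonsingular somewhere.

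Suppose not. Then the determinant $\det[\partial_1\partial_2\phi(u_i,v_j)]$ of order $m$ is equivalent to zero. Applying Lemma 13 on a rectangle in $O$, and then Lemma 8, shows the same for the determinant $\det[\phi(u_i,v_j)]$ of order $m+2$. Since $D\equiv0$, this remains true after swapping the two arguments in any chosen entries.

Take any $2(m+2)$ distinct points $u_i,v_j$ of $\mathcal{C}$, and put the arguments of each entry in increasing order. By Eq. (5), the resulting determinant is defined and equals $\det[k(u_i,v_j)]$. All these determinants therefore vanish, contradicting Lemma 12. □

*Remark 16* The algorithm `euMMD` has $T=\mathcal{O}(n\log n)$ and $S=\mathcal{O}(n)$. Up to a constant factor, it therefore minimises $T+S\log\log n$ over all continuous characteristic kernels and all deterministic exact algorithms without rounding. The weight $\log\log n$ is also the order of the cost of an exponential relative to a multiplication in the method of Brent (1976), at a precision of $\Theta(\log n)$ bits.

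## 5 Extension to multivariate data

The lower bounds carry over to observations in $\mathbb{R}^d$.

**Corollary 17** *Proposition 15 holds for every continuous characteristic kernel on $\mathbb{R}^d$. For the Laplacian kernel $\exp(-\beta\|u-v\|_1)$, Proposition 9 holds with $C\ge d\log n!-1$.*

*Proof* For the first claim, restrict the data to a coordinate axis. The restricted kernel is continuous and satisfies Eq. (2).

For the second, split the unit cube into $(n!)^d$ regions by ordering each coordinate separately. On each region the statistic is a sum of exponentials of linear forms. Differentiating in one coordinate of $z_i$ and one of $z_j$ isolates the exponential of that pair, which determines all $d$ of its signs. The regions thus have inequivalent formulas, and the proof of Proposition 9 applies. □

Consequently the $\mathcal{O}(n\log n)$ bivariate algorithms of Langrené and Warin (2021) and Choi et al. (2026) are optimal without rounding. With rounding, `luMMD` evaluates the statistic of Bodenham and Kawahara (2023, Sect. 4.1), an average over $K$ projections, in $\mathcal{O}(Kdn)$ expected time rather than $\mathcal{O}(Kn\log n+Kdn)$.

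## 6 Discussion

In exact real arithmetic, the univariate MMD with the Laplacian kernel has expected complexity $\Theta(n)$ when rounding is available and $\Theta(n\log n)$ when it is not. Without rounding, no continuous characteristic kernel admits a deterministic exact algorithm of linear complexity.

Three questions remain open here. We do not know whether Proposition 5 can be made deterministic for arbitrary real data, or whether the factor $\log\log n$ in Proposition 15 can be removed. For the Laplacian kernel in fixed dimension $d\ge3$, there is still a gap between Corollary 17 and the $\mathcal{O}(n\log^{d-1}n)$ algorithms cited above.
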